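# Query Complexity and a Planar Approximation Scheme for Some Minimum-Cost Graph Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an ESA 2012 paper, Davis and Williamson [8] extend an algorithm of Couëtoux to a $\frac32$-approximation algorithm for every graph problem given by a downwards monotone 0-1 function $h$. We ask how many values of $h$ an algorithm has to see. We show that, when running time is unrestricted, $\Theta(n^{\lceil 1/(\alpha-1)\rceil})$ queries are necessary and sufficient for any fixed performance guarantee $\alpha>1$ on $n$-vertex graphs. In particular, the $\frac32$-approximation algorithm makes $O(n^2)$ queries, and any smaller constant requires $\Omega(n^3)$. For proper 0-1 functions we prove the same lower bound and an upper bound of $O(n^{\lfloor 2/(\alpha-1)\rfloor+2})$. The lemmas behind these bounds also give polynomial-time approximation schemes on planar graphs for both classes of functions.

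## 1 Introduction

Suppose we are given a connected undirected graph $G=(V,E)$ on $n$ vertices, edge costs $c(e)\ge0$, and a function $h:2^V\to\{0,1\}$ with $h(\emptyset)=h(V)=0$. We want a cheapest set of edges that includes an edge leaving each set $S$ with $h(S)=1$. The function is *downwards monotone* if $h(S)=1$ implies $h(T)=1$ for all nonempty $T\subseteq S$. It is *proper* if $h(S)=h(V-S)$ for all $S$ and $h(S\cup T)\le\max(h(S),h(T))$ for all disjoint $S,T$. A problem of the first kind asks that every component have at least $\ell$ vertices. Problems of the second kind include Steiner forest, point-to-point connection (each component must have as many sources as destinations), and finding a forest whose component sizes are multiples of $\ell$.

Imielińska, Kalantari, and Khachiyan [14] give a 2-approximation algorithm for components of size at least $\ell$, and Goemans and Williamson [11] extend it to all downwards monotone functions. It scans the edges by increasing cost, and takes an edge if it joins two components at least one of which has $h$-value 1. Couëtoux [6] reaches $\frac32$ for the size problem by favoring edges that turn two undersized components into a large enough one. Davis and Williamson [8] prove the same guarantee for all downwards monotone functions; see also the joint version [7] and the recent analysis of Ranjbarzadeh, Williamson, and Yaghoubizade [17]. For proper functions, Goemans and Williamson [12] give a 2-approximation algorithm. This factor has lately been improved for Steiner forest [1, 13].

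The algorithms for the two general classes use $h$ only by evaluating it, and we call each evaluation a *query*. The 2-approximation algorithms make $O(n)$ queries. The $\frac32$-approximation algorithm also evaluates unions of two components, and so makes $O(n^2)$ distinct queries. Are the extra queries needed? How much more of $h$ must one see to do better still? We know of no earlier study of these questions.

In this paper we answer them for downwards monotone functions. For every fixed $\alpha>1$, the number of queries needed for a performance guarantee of $\alpha$ is
$$\Theta\big(n^{\lceil 1/(\alpha-1)\rceil}\big).$$
Thus $O(n^k)$ queries give a guarantee of $1+\frac1k$, and no smaller constant is possible with $o(n^{k+1})$ queries. The algorithms of [11] and [8] are optimal for $k=1$ and $k=2$. Our upper bound is deterministic and nonadaptive, while the lower bound holds for adaptive randomized algorithms and unit costs. For proper functions we prove the same lower bound, and show that $O(n^{\lfloor 2/(\alpha-1)\rfloor+2})$ queries suffice. These upper bounds do not restrict the running time. For $\alpha$ near 1 they cannot be met in polynomial time unless P = NP, since both classes contain APX-hard problems, namely the size problem [3] and Steiner tree.

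On planar graphs we do obtain polynomial time: for each fixed $\epsilon>0$ we give a $(1+\epsilon)$-approximation algorithm for every downwards monotone or proper function. The planar schemes we know of treat particular functions. Borradaile, Klein, and Mathieu [5] treat Steiner tree. Bateni, Hajiaghayi, and Marx [2] and Eisenstat, Klein, and Mathieu [10] treat Steiner forest. Bazgan, Couëtoux, and Tuza [3] treat the size problem for $\ell=O(\log n/\log\log n)$. For the two classes as a whole, we know of no published guarantees on planar graphs better than $\frac32$ and 2. We follow the framework of Klein [15] and use the prize-collecting clustering of [2]. The main new part is the dynamic program for proper functions, since those of [2, 10] rely on a list of terminal pairs.

All our upper bounds come from adding cheap edges to an optimal solution until its feasibility can be verified from a short list of sets. For downwards monotone functions we use the fact that a tree with many expensive edges can pay for one more; related observations appear in [3, 17]. For proper functions we merge components until any two are separated by a cut with few edges. Zhao and Xiao [18] use a similar merging step in a constant-factor algorithm. We need in addition that the added edges avoid the separating cuts.

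Section 2 describes the algorithms for general graphs. Section 3 analyzes them and proves the lower bound. Section 4 treats planar graphs, and Section 5 lists some open questions.

## 2 The algorithms

An algorithm knows $G$, $c$, and the class to which $h$ belongs. It has *performance guarantee* $\alpha$ if it returns a feasible solution of cost at most $\alpha\,\mathrm{OPT}$, where OPT is the optimal cost. A randomized algorithm must do so with probability at least $\frac23$. We count queries in the worst case over instances with at most $n$ vertices.

For $F\subseteq E$, let $c(F)$ be its cost, and let $\delta_F(S)$ be the set of edges of $F$ with exactly one endpoint in $S$. We say these edges *cross* $S$. The *components of $F$* are those of $(V,F)$, including isolated vertices. A set *separates* two vertices if it contains exactly one of them.

At any point in an algorithm, let $\hat h$ be the pointwise maximum of all functions in the class that agree with the answers so far. Both classes are closed under pointwise maximum, so $\hat h$ is in the class. Since $\hat h\ge h$, a solution feasible for $\hat h$ is feasible for $h$. A cheapest one can be found by exhaustive search without further queries.

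A *cluster* is a component of $\{e:c(e)\le t\}$ for some threshold $t\ge0$. The clusters form a laminar family, so there are fewer than $2n$ of them.

> **Algorithm 1** (downwards monotone $h$, integer $k\ge1$).
>
> 1. Query every union of at most $k$ clusters.
> 2. Return a cheapest solution feasible for $\hat h$.

For proper functions we use small cuts of the current solution in place of clusters.

> **Algorithm 2** (proper $h$, integers $k\ge2$ and $r\ge1$).
>
> 1. Let $R$ be the forest found by the 2-approximation algorithm of [12].
> 2. Repeat $r$ times:
>    - Query every component of $R$.
>    - Query every $S$ with $1\le|\delta_R(S)|\le k$ that contains no whole component of $R$.
>    - Replace $R$ by a cheapest forest feasible for $\hat h$.
> 3. Return $R$.

## 3 Analysis of the algorithms

### 3.1 Some preliminaries

Call $S$ *satisfied* if $h(S)=0$. In both classes a disjoint union of satisfied sets is satisfied. Hence $F$ is feasible exactly when all its components are satisfied. For proper $h$ we also have
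$$h(S\cup Z)=h(S)\qquad\text{whenever $Z$ is satisfied and disjoint from $S$.}\tag{1}$$
Indeed, $h(S\cup Z)\le h(S)$, and $h(S)=h(V-S)\le\max(h(V-S-Z),h(Z))=h(S\cup Z)$.

We will twice use the following *dual-growing procedure*, which comes, with its analysis, from the prize-collecting algorithm of Goemans and Williamson [12]. It is given edge sets $F,R\subseteq E$, and starts with $A=\emptyset$ and $y=0$. At each moment some rule declares each component of $F\cup A$ active or inactive, and $y(C)$ grows at unit rate for each active component $C$. When an edge $e\in R$ between two components has $\sum_{S:\,e\text{ crosses }S}y(S)=c(e)$, we add it to $A$; edges are added one at a time. Growth stops when no component is active, and we *mark* the components present at that time.

We then prune $A$. While some set $S$ that was once an inactive component has $|\delta_A(S)|=1$, we delete that edge from $A$ and mark $S$. The marked sets form a laminar family, and each was once an inactive component.

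**Lemma 1.** *At the end of the procedure:*

1. *$\sum_S y(S)|\delta_L(S)|\le c(L)$ for every $L\subseteq R$;*
2. *$c(A)\le2\sum_Sy(S)$;*
3. *no edge of $F\cup A$ crosses a marked set, and vertices in different components of $F\cup A$ are separated by a marked set.*

*Proof.* The variables of the sets crossed by an edge of $R$ never sum to more than its cost. This gives the first statement.

For the second, the final set $A$ has $c(A)=\sum_Sy(S)|\delta_A(S)|$. Fix a moment during growth and shrink the components present then. The edges of the final $A$ between them form a forest in which, by pruning, no inactive component has degree one. The active components therefore have average degree at most two. So $\sum_Sy(S)|\delta_A(S)|$ grows at most twice as fast as $\sum_Sy(S)$.

For the third, no edge crosses a set once it is marked. Vertices in different components at the end of growth are separated by those components. Otherwise, take a path between the two vertices in $F\cup A$ before pruning, and consider the first of its edges to be deleted. At that time it is the only edge of the path crossing the set being marked, so this set separates the two vertices. $\square$

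### 3.2 Proof of the performance guarantees

Fix $k\ge1$. For downwards monotone $h$, a *witness* is a nonempty satisfied union of at most $k$ clusters. The analysis rests on two lemmas.

**Lemma 2.** *If $h$ is downwards monotone, there is an edge set of cost at most $(1+\frac1k)\mathrm{OPT}$ in which every component contains a witness.*

**Lemma 3.** *For any $F^*,R\subseteq E$ there are an edge set $F\supseteq F^*$ with*
$$c(F)\le c(F^*)+\frac{2}{k+1}c(R)$$
*and a laminar family $\mathcal L$ with the following properties. Every $S\in\mathcal L$ has $\delta_F(S)=\emptyset$ and $|\delta_R(S)|\le k$. Vertices in different components of $F$ are separated by a member of $\mathcal L$.*

We derive the guarantees first and prove the lemmas afterwards.

**Theorem 1.** *For downwards monotone $h$, Algorithm 1 makes at most $(2n)^k$ queries and has performance guarantee $1+\frac1k$.*

*Proof.* There are fewer than $2n$ clusters, which gives the count. Every witness is queried, so $\hat h$ is zero on every set containing a witness. Thus the edge set of Lemma 2 is feasible for $\hat h$. $\square$

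**Theorem 2.** *For proper $h$ and fixed $k\ge2$ and $r$, Algorithm 2 makes $O(n^k)$ queries and has performance guarantee $1+\frac{2}{k-1}+(\frac23)^r$.*

*Proof.* The algorithm of [12] makes $O(n)$ queries: one for each component it forms, and one for each edge it considers deleting. A set $S$ that contains no whole component of the forest $R$ is determined by $\delta_R(S)$ and one bit for each tree that has an edge in $\delta_R(S)$. So each round makes $O(n^k)$ queries.

Consider a round that starts with the feasible forest $R$, and let $|\delta_R(S)|\le k$. Removing from $S$ the components of $R$ that it contains leaves either the empty set or a queried set. The removed components were also queried, and are satisfied. By (1), all proper functions that agree with the answers have the same value on $S$, so $\hat h(S)=h(S)$.

Apply Lemma 3 to $R$ and an optimal solution $F^*$. No edge of $F^*$ crosses a set $S\in\mathcal L$, so $\hat h(S)=h(S)=0$. Let $C$ be a component of $F$, and let $S$ be the smallest member of $\mathcal L\cup\{V\}$ containing it. By the separation property, $C$ is obtained from $S$ by removing the maximal members of $\mathcal L$ strictly inside $S$. These are disjoint, so (1) applied to $\hat h$ gives $\hat h(C)=0$.

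Thus $F$ is feasible for $\hat h$, and the next forest $R'$ has $c(R')\le\mathrm{OPT}+\frac2{k+1}c(R)$. With $\rho=1+\frac2{k-1}$, this reads
$$c(R')-\rho\,\mathrm{OPT}\le\frac2{k+1}\big(c(R)-\rho\,\mathrm{OPT}\big).$$
Initially $c(R)-\rho\,\mathrm{OPT}\le\mathrm{OPT}$, and $\frac2{k+1}\le\frac23$. $\square$

*Proof of Lemma 2.* Let $F^*$ be an optimal forest. For each of its trees $T$, let $\tau(T)$ be the cost of its $k$th most expensive edge, or zero if it has fewer than $k$ edges. Then $\tau(T)\le c(T)/k$. At most $k-1$ edges of $T$ cost more than $\tau(T)$, so $T$ meets at most $k$ clusters of threshold $\tau(T)$. Their union $X(T)$ contains $T$, and is therefore a witness.

Start from $F^*$, and call a component *deficient* if it contains no witness. We add edges so that each deficient component always holds an uncharged tree of $F^*$ lying inside it. Initially it holds itself.

Let $C$ be a deficient component holding $T$. Since $X(T)\not\subseteq C$, one of the clusters forming $X(T)$ meets both $C$ and $V-C$. So some edge of cost at most $\tau(T)$ joins $C$ to another component $C'$. Add this edge and charge it to $T$. If $C\cup C'$ is deficient, then so was $C'$, and the union takes over the tree held by $C'$.

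Eventually no component is deficient. Each tree is charged at most once, so the added cost is at most $\sum_T\tau(T)\le\mathrm{OPT}/k$. $\square$

*Proof of Lemma 3.* Run the dual-growing procedure on $F^*$ and $R$, calling $C$ active when $|\delta_R(C)|>k$. An active component is crossed by an edge of $R$, so growth ends. Let $F=F^*\cup A$, and let $\mathcal L$ be the family of marked sets. By Lemma 1,
$$c(A)\le2\sum_Sy(S)\le\frac2{k+1}\sum_Sy(S)|\delta_R(S)|\le\frac2{k+1}c(R).$$
Each marked set was inactive, so at most $k$ edges of $R$ cross it. The remaining properties are the third statement of Lemma 1. $\square$

### 3.3 Proof of the lower bound

**Theorem 3.** *Fix $\alpha>1$ and let $k=\lceil1/(\alpha-1)\rceil$. For either class of functions, every deterministic or randomized algorithm with performance guarantee $\alpha$ makes $\Omega(n^k)$ queries, even when all costs are 1.*

For $k\ge2$ we use a hidden partition. Let $n=gk$, and split $V$ uniformly at random into $g$ *groups* of size $k$. Let $f(S)=0$ exactly when $S$ is a union of groups; this function is proper. The *atoms* found by a procedure that queries $f$ are the maximal sets of vertices no two of which are separated by a queried set with answer 0. Let $a_j=\binom{jk-1}{k-1}$ and $a=a_{\lceil g/2\rceil}=\Theta(n^{k-1})$.

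**Lemma 4.** *Let $1\le m\le g/2$ and $q\ge m$. A deterministic procedure making at most $q$ queries to $f$ finds more than $m$ atoms with probability at most $\big(\frac{3q}{ma}\big)^m$.*

*Proof.* A set of $jk$ vertices can be split into groups in $a_2a_3\cdots a_j$ ways. Fix a partition of $V$ into $m+1$ nonempty parts. They can all be unions of groups only if their sizes have the form $g_0k,\dots,g_mk$. The number of groupings for which they are is then
$$\prod_{i=0}^m a_2\cdots a_{g_i}\le a_2\cdots a_{g-m},$$
because the left side has $g-m-1$ factors, of which the $j$th is at most $a_{j+1}$. The probability of this event is therefore at most $1/(a_{g-m+1}\cdots a_g)\le a^{-m}$. By merging parts, the same bound holds for partitions with more parts.

We may assume that the procedure never queries a union of its current atoms, since it knows the answer is 0. Then each answer 0 increases the number of atoms. Stop as soon as there are more than $m$ atoms. A run that stops in this way has at most $m$ answers 0, and is determined by their positions. So there are at most $\sum_{j\le m}\binom qj\le(3q/m)^m$ such runs. Each occurs only if all its atoms are unions of groups, which has probability at most $a^{-m}$. $\square$

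*Proof of Theorem 3.* We draw the instance at random. By fixing the algorithm's random bits, we may assume that it is deterministic and succeeds with probability at least $\frac23$ over the instance. Let it make at most $N$ queries.

First let $k=1$. Take a star with center $v$, and a random set $I$ of $s=\lfloor\frac{n-1}{2\alpha}\rfloor$ leaves. In the downwards monotone case, let $h(S)=1$ exactly when $\emptyset\ne S\subseteq I$. In the proper case, let $h(S)=1$ exactly when $S$ separates two vertices of $I\cup\{v\}$. In both cases a solution is feasible exactly when it contains the $s$ edges to $I$. A successful output has at most half the edges, and any fixed such output is feasible with probability at most $2^{-s}$. There are at most $2^N$ outputs, so $2^{N-s}\ge\frac23$ and $N=\Omega(n)$.

Now let $k\ge2$. Put $\eta=1-\alpha\frac{k-1}{k}$ and $b=\lceil2/\eta\rceil$; the choice of $k$ gives $0<\eta<1/k$. Take the complete graph with the random groups above. In the proper case, let $h=f$. In the downwards monotone case, let a nonempty set be satisfied exactly when it contains a group or has at least $b$ vertices. Connecting each group shows that $\mathrm{OPT}\le\frac{k-1}{k}n$. So a successful output has at most $(1-\eta)n$ edges, and at least $\eta n$ components.

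We turn the algorithm into a procedure that finds atoms. In the proper case we query each component of the output. In the downwards monotone case, a query to $h$ on fewer than $b$ vertices is answered by querying $f$ on all its $k$-subsets, and larger sets need no query. At the end we also query all $k$-subsets of each output component with fewer than $b$ vertices. On success there are at least $\eta n-n/b\ge\eta n/2$ such components, and each contains a group, which becomes an atom.

In both cases $q=b^k(N+n)$ queries to $f$ find at least $\eta n/2$ atoms with probability at least $\frac23$. Lemma 4 with $m=\lceil\eta n/2\rceil-1$ gives $q=\Omega(ma)=\Omega(n^k)$. Since $k\ge2$, it follows that $N=\Omega(n^k)$. $\square$

**Corollary 1.** *Fix $\alpha>1$. With unrestricted running time, the number of queries needed for performance guarantee $\alpha$ is $\Theta(n^{\lceil1/(\alpha-1)\rceil})$ for downwards monotone functions. For proper functions it is $\Omega(n^{\lceil1/(\alpha-1)\rceil})$ and $O(n^{\lfloor2/(\alpha-1)\rfloor+2})$.*

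*Proof.* The lower bounds are Theorem 3. For the first upper bound, use Theorem 1 with $k=\lceil1/(\alpha-1)\rceil$. For the second, use Theorem 2 with $k=\lfloor2/(\alpha-1)\rfloor+2$. Then $1+\frac2{k-1}<\alpha$, so a constant $r$ suffices. $\square$

## 4 Planar graphs

### 4.1 The algorithm and its performance guarantee

From now on running time matters, and a query counts as one step.

Both classes are preserved by contracting edges, if we evaluate $h$ on the corresponding sets of original vertices. Contraction does not increase the optimum, and a solution of the contracted instance together with the contracted edges is feasible. We may therefore contract all edges of cost zero and assume that costs are positive. Both classes are also preserved by restricting $h$ to the subsets of a satisfied set; for proper functions this follows from (1).

We use the following result of Klein [15]; see also [9].

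**Fact 1.** *Given a planar graph and an integer $p\ge2$, one can partition the edges in polynomial time into $p$ sets such that contracting any one of them leaves a graph of treewidth $O(p)$.*

We will prove two lemmas, each for both classes of functions.

**Lemma 5.** *For each fixed $0<\epsilon\le1$ there is a constant $\beta\ge2$ with the following property. If $G$ is planar, one can find in polynomial time a set $E'\subseteq E$ with $c(E')\le\beta\,\mathrm{OPT}$ that contains a feasible solution of cost at most $(1+8\epsilon)\mathrm{OPT}$.*

**Lemma 6.** *Fix $k,w\ge1$. If $G$ has treewidth at most $w$, one can find in polynomial time a feasible solution of cost at most $\mathrm{OPT}+\frac2kc(E)$.*

**Theorem 4.** *For every fixed $\epsilon>0$ there is a polynomial-time $(1+\epsilon)$-approximation algorithm on planar graphs for downwards monotone functions, and one for proper functions.*

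*Proof.* Assume $\epsilon\le1$. Find $E'$ by Lemma 5, and let $p=\lceil\beta/\epsilon\rceil$. Apply Fact 1 to $(V,E')$ and contract the cheapest of the $p$ sets, which costs at most $\epsilon\,\mathrm{OPT}$. Since $E'$ is feasible, each component of the resulting graph is satisfied and forms an instance of its own. Solve these instances by Lemma 6 with $k=p$, and add the contracted edges. The result is feasible, and its cost is at most
$$(1+8\epsilon)\mathrm{OPT}+\frac2pc(E')+\epsilon\,\mathrm{OPT}\le(1+11\epsilon)\mathrm{OPT}.$$
Rescaling $\epsilon$ completes the proof. $\square$

### 4.2 Finding a cheap subgraph

We need a theorem of Pilipczuk, Pilipczuk, Sankowski, and van Leeuwen [16, Theorem 1.7], which builds on [5].

**Fact 2.** *Fix $\gamma>0$. Let $B$ be a connected plane graph with positive costs whose outer face is bounded by a simple cycle $\partial B$. In polynomial time one can find a subgraph $H$ of cost at most $\mathrm{poly}(1/\gamma)\,c(\partial B)$ with the following property. If a forest $L$ in $B$ connects some pairs of vertices of $\partial B$, then $H$ contains a forest of cost at most $c(L)+\gamma c(\partial B)$ connecting the same pairs.*

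Given a tree $Z$ in $G$, cut the plane open along $Z$. This creates a face bounded by a cycle of cost $2c(Z)$. Apply Fact 2 with $\gamma=\epsilon^2/2$, and identify the copies of the vertices and edges of $Z$ again. A path between vertices of $Z$ breaks into paths between vertices of the new face. So we obtain a subgraph $H(Z)$ of cost at most $\mathrm{poly}(1/\epsilon)\,c(Z)$ with this property:

$(*)$ For every $L\subseteq E$ there is $L'\subseteq H(Z)$ with $c(L')\le c(L)+\epsilon^2c(Z)$ that connects all pairs of vertices of $Z$ that $L$ connects.

If $Z$ has at most one edge, a shortest path between its ends serves as $H(Z)$.

*Proof of Lemma 5.* Let $F_0$ be the forest found by the 2-approximation algorithm of [11] or [12], according to the class of $h$. We begin with the prize-collecting clustering of [2].

Give each component $K$ of $F_0$ a budget of $c(K)/\epsilon$, and run the dual-growing procedure on $F_0$ and $R=E$. A component is active while it contains some $K$ with unspent budget, and its growth is charged to one such $K$. This takes polynomial time, since there are $O(n)$ merges and exhausted budgets. Let $Z_1,Z_2,\dots$ be the trees of $F_0\cup A$. By Lemma 1,
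$$\sum_ic(Z_i)\le\Big(1+\frac2\epsilon\Big)c(F_0)\le\frac6\epsilon\,\mathrm{OPT}.\tag{2}$$
We return $E'=F_0\cup\bigcup_iH(Z_i)$, which has the required cost. It remains to find a good solution inside $E'$.

Let $F^*$ be optimal. For a component $K$ of $F_0$, let $S(K)$ be the smallest marked set containing $K$. Call $K$ *paid* if its component in $F_0\cup F^*$ is not contained in $S(K)$. Let $Q$ be the set of edges of the paid components, and $W$ their set of vertices.

Since $S(K)$ was once inactive, the whole budget of $K$ was spent on sets $S$ with $K\subseteq S\subseteq S(K)$. If $K$ is paid, then $F_0\cup F^*$ crosses each of these sets. As $F_0$ does not, $F^*$ does. The first statement of Lemma 1 now gives $c(Q)\le\epsilon\,\mathrm{OPT}$.

If $K$ and $K'$ are unpaid and lie in one component of $F_0\cup F^*$, then $K'\subseteq S(K)$ and $K\subseteq S(K')$. Hence $S(K)=S(K')$, no marked set separates them, and by Lemma 1 they lie in the same tree $Z_i$. Consequently, for each component $T$ of $F^*\cup Q$, the vertex set $T-W$ lies in a single tree $Z_i$.

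Suppose first that $h$ is proper. Let $L_i$ consist of the edges of the components $T$ with $\emptyset\ne T-W\subseteq Z_i$. Take $L_i'\subseteq H(Z_i)$ from $(*)$, and put $F=Q\cup\bigcup_iL_i'$. The sets $L_i$ are disjoint, so by (2),
$$c(F)\le c(F^*)+2c(Q)+6\epsilon\,\mathrm{OPT}\le(1+8\epsilon)\mathrm{OPT}.$$
Each $T\cap W$ is a union of paid components, so $T-W$ is satisfied by (1). The paid components and the sets $T-W$ thus partition $V$ into satisfied sets, each lying in one component of $F$. Hence $F$ is feasible.

Now suppose that $h$ is downwards monotone. This time let $L_i$ consist only of the edges of the components $T\subseteq Z_i$ that avoid $W$. Let $W'$ consist of $W$ and the vertices of all these components. If we shrink $W'$ to one vertex, the edges of $F^*$ outside $\bigcup_iL_i$ connect the shrunken graph. So a minimum spanning tree $M$ of that graph costs no more than they do. Choose $M$ by Kruskal's algorithm, using the order of edges that produced $F_0$. With $L_i'$ from $(*)$, put
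$$F=Q\cup\bigcup_iL_i'\cup(M\cap F_0).$$
Then $F\subseteq E'$ and $c(F)\le(1+7\epsilon)\mathrm{OPT}$.

A component of $F$ that meets $W'$ contains a paid component or one of the components $T$ avoiding $W$, so it is satisfied. Let $C$ be any other component, and let $e$ be the first edge of $\delta_E(C)$ in the order. Then $e\in M$, and since $e\notin F$, we have $e\notin F_0$. When the algorithm of [11] scanned $e$, it had taken no edge crossing $C$. So $e$ joined two of its components, one of them inside $C$. Because $e$ was rejected, that component was satisfied, and hence so is $C$. $\square$

### 4.3 The dynamic programs

We now prove Lemma 6. Compute a rooted tree decomposition of width at most $w$ [4]. We may assume that all bags $B_t$ are nonempty, that each node has at most two children, and that the root bag is a single vertex. Assign each edge to one node whose bag contains both its ends. Let $V_t$ and $E_t$ be the vertices and edges in the subtree of $t$, and let $I_t=V_t-B_t$. Every edge with an end in $I_t$ belongs to $E_t$.

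*Proof of Lemma 6 for downwards monotone functions.* List the at most $(2n)^k$ witnesses. We seek a cheapest edge set $F$, together with a labeling of the vertices by witnesses, such that each component has a single label and contains that label. Any such $F$ is feasible. By Lemma 2 there is one of cost at most $(1+\frac1k)\mathrm{OPT}\le\mathrm{OPT}+\frac1kc(E)$.

The state at $t$ records the labels on $B_t$ and the partition of $B_t$ by the components of $F\cap E_t$. For each of these components it also records how many of its vertices in $I_t$ belong to its label. There are polynomially many states. The state at $t$ is determined by the labels on $B_t$, the edges chosen at $t$, and the states of the children. We require that labels agree on shared vertices and that chosen edges join equally labeled vertices. When a component ceases to meet the bag, we require its count to equal the size of its label. Keeping a cheapest partial solution for each state solves the problem exactly. $\square$

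For proper functions a component need not contain a small certificate. Instead we record the components only up to adding and removing satisfied sets, which by (1) is harmless. Lemma 3 lets us choose such a record with few boundary edges.

*Proof of Lemma 6 for proper functions.* We regard a partition of a subset of $V$ as a graph on $V$ with a clique on each part, and write $+$ for the union of graphs. Any graph on $V$ is called feasible if all its components are satisfied.

**States.** A state at $t$ is a pair $(\mathcal P,\pi)$. Here $\mathcal P$ is a partition of $V_t$ such that every part meets $B_t$ and at most $kw$ edges of $G[V_t]$ join different parts. We write $\sigma$ for the partition it induces on $B_t$, and $\pi$ is a partition of $B_t$ refining $\sigma$. Informally, $\pi$ gives the connections already made and $\sigma$ those promised.

Since $G$ is connected, every component of $G[V_t]$ meets $B_t$. Deleting at most $kw$ edges therefore leaves at most $w+1+kw$ components. Every $\mathcal P$ arises by grouping the components left by such a deletion, so the states can be listed in polynomial time.

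**Transitions.** Let $t$ have children $t_1,t_2$; terms for missing children are omitted throughout. Let $(\mathcal P_i,\pi_i)$ be a state at $t_i$, with induced partition $\sigma_i$, and let $D$ be a set of edges assigned to $t$. Given a state $(\mathcal P,\pi)$ at $t$, put $J=D+\pi_1+\pi_2$, and let $\mathcal P'$ be the partition of $V_t$ into components of $D+\sigma+\mathcal P_1+\mathcal P_2$. A *cell* is the intersection of a part of $\mathcal P$ with a part of $\mathcal P'$. The choice of $D$ and the child states is *compatible* with $(\mathcal P,\pi)$ if:

- (a) $J$ connects each part of $\pi$;
- (b) $J+\sigma$ connects each part of $\sigma_1$ and of $\sigma_2$;
- (c) $\mathcal P'$ induces $\sigma$ on $B_t$, and every cell that avoids $B_t$ is satisfied.

Working up from the leaves, we store for each state a cheapest set $D\cup F_1\cup F_2$ over all compatible choices, where $F_i$ is the set stored for $(\mathcal P_i,\pi_i)$. If there is no such choice, we store nothing. This takes polynomial time. The root has a single state, with $\mathcal P=\{V\}$, and we return its set.

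**The output is feasible.** Let $\Gamma$ be any graph on $V$ with no edge at a vertex of $I_t$. Say that $\Gamma$ *completes* $(\mathcal P,\pi)$ if $\Gamma+\pi$ connects each part of $\sigma$ and $\Gamma+\mathcal P$ is feasible. We claim that the stored set $F$ connects each part of $\pi$, and that $\Gamma+F$ is feasible whenever $\Gamma$ completes the state. The empty graph completes the root state, so the claim suffices.

We use induction. The first assertion follows from (a). For the second, let $\Gamma$ complete $(\mathcal P,\pi)$. We first show that $\Gamma+\mathcal P'$ is feasible. By (c), the graphs $\Gamma+\mathcal P$ and $\Gamma+\mathcal P'$ induce the same partition of $V-I_t$. Let $C'$ be a component of $\Gamma+\mathcal P'$. Let $C$ be the component of $\Gamma+\mathcal P$ with the same vertices outside $I_t$, or $C=\emptyset$ if $C'\subseteq I_t$. No cell is split by $C$ or $C'$, and a cell meeting $B_t$ lies in both or in neither. So $C-C'$ and $C'-C$ are disjoint unions of satisfied cells, and (1) gives
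$$h(C')=h(C\cap C')=h(C)=0.$$

By (a), the graph $\Gamma+J$ connects each part of $\sigma$. By (b), it then connects each part of $\sigma_1$ and $\sigma_2$. Since $\pi_i$ refines $\sigma_i$, the graph $\Gamma+D+\mathcal P_1+\mathcal P_2$ also connects each part of $\sigma$. It thus has the same components as $\Gamma+\mathcal P'$, and is feasible.

It follows that $\Gamma+D+\mathcal P_2$, which has no edge at $I_{t_1}$, completes $(\mathcal P_1,\pi_1)$. By induction, $\Gamma+D+F_1+\mathcal P_2$ is feasible. As $F_1$ connects each part of $\pi_1$, the graph $\Gamma+D+F_1$ in turn completes $(\mathcal P_2,\pi_2)$. By induction again, $\Gamma+D+F_1+F_2$ is feasible, which proves the claim.

**The output is cheap.** Apply Lemma 3 to an optimal solution with $R=E$. This gives a feasible $F$ of cost at most $\mathrm{OPT}+\frac2kc(E)$, and a family $\mathcal L$. We define a state at each node $t$.

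At most $w+1$ components of $F$ meet $B_t$. Choose at most $w$ members of $\mathcal L$ that separate these components pairwise, by repeatedly separating a pair not yet separated. The chosen sets divide $V$ into classes that are unions of components, with at most $kw$ edges between classes. Merge all classes that avoid $B_t$ into one class that meets it, and restrict to $V_t$. This gives $\mathcal P$, and its $\sigma$ is the partition of $B_t$ by the components of $F$. Let $\pi$ be the partition of $B_t$ by the components of $F\cap E_t$.

We check that these states are compatible when $D$ is the set of edges of $F$ assigned to $t$. Two vertices of $B_t\cup B_{t_1}\cup B_{t_2}$ that are connected by $F\cap E_t$ are connected by $J$, which gives (a). Consider a path in $F$ between two vertices of $B_{t_i}$. Each maximal subpath outside $E_t$ has both ends in one part of $\sigma$, and the ends of each remaining subpath are connected by $J$. This gives (b).

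For (c), recall that $V_{t_1}\cap V_{t_2}\subseteq B_t$ and $V_{t_i}\cap B_t\subseteq B_{t_i}$. A part of $\mathcal P_i$ therefore meets $B_t$ within a single component of $F$. Since also $D\subseteq F$, the partition $\mathcal P'$ induces $\sigma$ on $B_t$.

Next let $T$ be a component of $F$ that meets $V_t$. If $T$ avoids $B_t$, it lies entirely in one $V_{t_i}$. If $T$ meets $B_t$, then each nonempty $T\cap V_{t_i}$ contains a vertex of $B_t$, because $T$ is connected. In either case $T\cap V_t$ lies in one part of $\mathcal P'$, and by construction it lies in one part of $\mathcal P$. So a cell that avoids $B_t$ is a union of whole components of $F$, and is satisfied. This proves (c).

By induction, a set of cost at most $c(F\cap E_t)$ is stored for the state defined at $t$. At the root this is the required bound. $\square$

## 5 Conclusion

For proper functions, our bounds on the exponent differ by a factor of about two as $\alpha$ approaches 1. The factor comes from Lemma 1, and we do not know whether it is real. The first case to settle is whether $O(n^2)$ queries suffice for a guarantee of $\frac32$, as they do for downwards monotone functions; Corollary 1 gives $O(n^6)$. A negative answer would show that no algorithm for proper functions can match both the guarantee and the query count of [8].

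The exponent in the running time of our planar schemes depends on $\epsilon$. Theorem 3 forces such a dependence in general graphs, but for $\alpha<2$ its instances are complete graphs. It would be interesting to know whether, on planar graphs, both classes admit schemes whose running time is a fixed polynomial in $n$ times a function of $\epsilon$, as Steiner forest does [10].
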